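# A sharp threshold for terminal controller synthesis in distributed stochastic MPC with multiplicative uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed stochastic MPC scheme of Mark and Liu needs one feedback gain that admits both a block-diagonal terminal weight and a block-diagonal terminal covariance. They make this problem convex by choosing one matrix as the inverse of the other. We determine the worst-case price of this choice for the network-wide cost and covariance inequalities. It increases the best common contraction rate by at most an explicit factor $\kappa$. This factor depends only on how many noise sources meet at a subsystem and on the weight of the noise in the covariance inequality. With unit weight, $\kappa=\sqrt2$ for one shared noise source and $\kappa<2$ for one uncorrelated source per subsystem, whatever the network size. The factor is sharp, and approximating the best rate within any smaller factor is NP-hard, even for subsystems of order at most two. If conservatism is instead measured by the tolerable noise variance, no polynomial-time synthesis has a constant-factor guarantee unless P = NP.

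## 1 Introduction

Stochastic Model Predictive Control (MPC) for systems with multiplicative noise can be formulated in terms of predicted means and covariances. In the scheme of Farina and Scattolini (2016), the terminal ingredients include a weight $P$ and a covariance bound $\Sigma$. They satisfy two Lyapunov-type inequalities with the same gain $K$.

Mark and Liu (2022) extend this scheme to networks, using the separable terminal costs of Conte et al. (2016). Both $P$ and $\Sigma$ must then be block-diagonal. Each inequality becomes a linear matrix inequality (LMI) after a change of variables, but the two changes of variables differ. Mark and Liu restore convexity by imposing $\Sigma=P^{-1}$ and note that this is conservative. We call this constraint the *tie*. How much does it lose, and could another tractable synthesis lose less?

Sharing one Lyapunov matrix between several specifications is a standard convexification (Scherer, Gahinet and Chilali, 1997). For multiplicative noise, Moussa and Fiacchini (2025) give a different sufficient LMI and assess its conservatism numerically. For a fixed gain and a single block, the rates studied here correspond to spectral radii in the sense of Shalit and Shamovich (2025). Their row and column radii agree on matrices (Scherer, Shalit and Shamovich, 2026), an equality that fails under block-diagonal constraints.

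On the complexity side, stabilization is NP-hard with bounded gains (Blondel and Tsitsiklis, 1997) and with unconstrained static output feedback (Löfberg, 2026; Ahmadi et al., 2026). These results do not cover the present problem, in which stabilization with either certificate alone is an LMI. We are not aware of an earlier bound on the loss caused by the tie, or of a hardness result for the untied problem.

This paper answers both questions for the network-wide terminal inequalities.

- The tie increases the best common contraction rate by at most an explicit factor $\kappa$, determined by the local noise structure and the noise weight (Theorem 2).
- The factor $\kappa$ is sharp, and achieving any smaller factor is NP-hard (Theorem 7). Unless P = NP, no polynomial-time method has a better worst-case guarantee than the tie.
- No such guarantee exists for the noise variance. Reducing the variance by any fixed factor leaves the synthesis NP-hard (Theorem 9).

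The upper bound rests on the matrix geometric mean (Ando, 1979). The lower bounds start from the two disjoint paths problem (Fortune et al., 1980). Their combinatorial core, choosing one successor per vertex under two averaged objectives, is familiar from multi-mean-payoff games (Velner et al., 2015). The new step is to realize the two objectives by noisy networks that match the upper bound exactly.

Section 2 states the problem and Section 3 gives the guarantee. Section 4 constructs the worst-case networks, from which Section 5 derives the main result. Section 6 contains an example. The longer proofs are collected in the appendices.

### Notation

Inequalities between symmetric matrices refer to the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|x\|_P^2=x^\top Px$. The entrywise and Kronecker products are $\circ$ and $\otimes$. We write $x^+$ for the successor state. Complexity statements refer to rational data in the Turing model.

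## 2 Distributed systems and terminal ingredients

### 2.1 Problem setup

Consider $M$ subsystems with states $x_i$, inputs $u_i$ and neighborhoods $\mathcal N_i\ni i$. The stacked state $x\in\mathbb R^n$ obeys

$$
x^+=A_0x+B_0u+\sum_{l=1}^L(A_lx+B_lu)\,w_l. \tag{1}
$$

The scalar noises $w_l$ are mutually uncorrelated and independent over time, with zero mean and unit variance. The system *at variance $s$* is obtained by multiplying $A_l$ and $B_l$ by $\sqrt s$ for all $l\ge1$.

The admissible gains form the subspace $\mathcal K=\{K: K_{ij}=0\text{ for } j\notin\mathcal N_i\}$. For $u=Kx$ we put $G_l=A_l+B_lK$.

**Definition 1.** Let $p,q\ge1$ be integers. System (1) has *type $(p,q)$* if, for every $K\in\mathcal K$ and every $i$, at most $p$ of the matrices $G_1,\dots,G_L$ have a nonzero $i$th block row and at most $q$ have a nonzero $i$th block column.

Thus at most $p$ noises act on a subsystem, and at most $q$ noises multiply its state. The nominal coupling $G_0$ is unrestricted. The local model of Mark and Liu has one noise per subsystem. It has type $(1,q)$, where $q$ is the largest number of neighborhoods that contain a given subsystem. Their global model, read with one shared scalar noise, has type $(1,1)$.

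### 2.2 Terminal cost and terminal covariance

Given weights $Q\ge0$ and $R>0$, the terminal conditions of Mark and Liu (2022, Sections 3.3 and 3.4) take the form

$$
\sum_{l=0}^LG_l^\top PG_l+Q+K^\top RK\le P,\qquad
\sum_{l=0}^LG_l\Sigma G_l^\top+\sum_{l=1}^LG_l\Psi G_l^\top\le\Sigma. \tag{2}
$$

Here $\Psi>0$ bounds $zz^\top$ for all means $z$ in the terminal set. Fix a rational *noise weight* $\omega\ge1$, and put $\omega_0=1$ and $\omega_l=\omega$ for $l\ge1$. Define

$$
\mathcal C_K(P)=\sum_{l=0}^LG_l^\top PG_l,\qquad 
\mathcal V_K(\Sigma)=\sum_{l=0}^L\omega_lG_l\Sigma G_l^\top .
$$

**Definition 2.** Let $\gamma_1,\gamma_2>0$. A *design with rates $(\gamma_1,\gamma_2)$* consists of $K\in\mathcal K$ and block-diagonal $P,\Sigma>0$ such that

$$
\mathcal C_K(P)\le\gamma_1P,\qquad \mathcal V_K(\Sigma)\le\gamma_2\Sigma. \tag{3}
$$

It is *tied with rate $\gamma$* if $\Sigma=P^{-1}$ and $\gamma_1=\gamma_2=\gamma$.

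Every solution of (2) with $\Psi\ge(\omega-1)\Sigma$ is a design with rates $(1,1)$. Conversely, take a design with both rates below one. Replace $(P,\Sigma)$ by $(cP,\Sigma/c)$ with $c$ large, which preserves the tie. Then (2) holds with $\Psi=(\omega-1+\delta)\Sigma$ for small $\delta>0$.

The value $\omega=1$ therefore leaves $\Psi$ free, while $\omega=2$ corresponds to the choice $\Psi=\Sigma$ made by Mark and Liu.

**Remark 1.** In their Section 4.2, Mark and Liu implement the covariance condition by local LMIs that test only its diagonal blocks. That test is weaker than the network-wide inequality in (2), which is the one that bounds the global covariance. Every design in our sense passes the local test. Our hardness results concern the network-wide inequality.

### 2.3 The tied synthesis

Put $E=\Sigma=P^{-1}$, $Y=KE\in\mathcal K$ and $F_l=A_lE+B_lY$. A tied design with rate $\gamma$ is then a solution of

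$$
\sum_{l=0}^LF_l^\top E^{-1}F_l\le\gamma E,\qquad 
\sum_{l=0}^L\omega_lF_lE^{-1}F_l^\top\le\gamma E. \tag{4}
$$

By Schur complements, (4) is an LMI in $(E,Y)$. Let $\gamma_{\rm tie}$ be the infimum of the rates for which it is feasible. Let $\gamma^\star$ be the infimum of those $\gamma$ for which some design, tied or not, has rates $(\gamma,\gamma)$.

## 3 Conservatism of the tied synthesis

### 3.1 Exchanging cost and covariance

Define $a$, $b$ and $\kappa$ by

$$
a=1+\omega p,\qquad b=1+\frac q\omega,\qquad 
\frac1{\ln\kappa}=\frac1{\ln a}+\frac1{\ln b}. \tag{5}
$$

Then $1<\kappa<\min(a,b)$. The numbers $a$ and $b$ bound the loss when one certificate is inverted to obtain the other.

**Lemma 1.** Let (1) have type $(p,q)$, let $K\in\mathcal K$, and let $X>0$ be block-diagonal. Then

$$
\begin{aligned}
\mathcal C_K(X)\le\gamma X&\ \Longrightarrow\ \mathcal V_K(X^{-1})\le a\gamma X^{-1},\\
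\mathcal V_K(X^{-1})\le\gamma X^{-1}&\ \Longrightarrow\ \mathcal C_K(X)\le b\gamma X .
\end{aligned}
$$

*Proof.* The matrices $H_l=X^{1/2}G_lX^{-1/2}$ have the same zero blocks as $G_l$. The two hypotheses read $\sum_lH_l^\top H_l\le\gamma I$ and $\sum_l\omega_lH_lH_l^\top\le\gamma I$, respectively.

The first gives $\|H_l\|^2\le\gamma$. Hence $H_lH_l^\top\le\gamma\Pi_l$, where $\Pi_l$ projects onto the subsystems in which $H_l$ has a nonzero block row. Since $\sum_{l\ge1}\Pi_l\le pI$, we get $\sum_l\omega_lH_lH_l^\top\le a\gamma I$.

The second gives $\|H_l\|^2\le\gamma/\omega_l$. The same argument with block columns yields $\sum_lH_l^\top H_l\le b\gamma I$. ∎

Without noise the proof gives $a=b=1$, so the tie is then lossless.

### 3.2 Rate guarantee

Define the *margin* of a pair of rates as

$$
\mu(\gamma_1,\gamma_2)=\log_a\frac1{\gamma_1}+\log_b\frac1{\gamma_2}. \tag{6}
$$

Interpolating between $P$ and $\Sigma^{-1}$ divides the losses of Lemma 1 between the two inequalities.

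**Theorem 2.** If a system of type $(p,q)$ has a design with rates $(\gamma_1,\gamma_2)$, then it has a tied design with the same gain and with rate $\kappa^{1-\mu(\gamma_1,\gamma_2)}$. In particular,

$$
\gamma^\star\le\gamma_{\rm tie}\le\kappa\,\gamma^\star .
$$

### 3.3 Computation

By Theorem 2, the tied synthesis yields terminal ingredients whenever some design has margin greater than one. Solutions of an LMI can be very badly conditioned, so polynomial-time solvability needs a separate argument. A bound on the gain suffices.

**Proposition 3.** Fix $p,q,\omega$ and rates with $\mu(\gamma_1,\gamma_2)>1$. Suppose we are given a rational system of type $(p,q)$ and an integer $\beta$ such that some design with these rates has $\|K\|\le\beta$. Then a tied design with rate below one can be computed in time polynomial in the bit length of the system and of $\beta$.

## 4 Worst-case networks

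In the networks of this section, the inputs do not enter the noise terms. The neighborhood $\mathcal N_i$ consists of $i$, the subsystems that $i$ reads, and those that read $i$.

### 4.1 Channels

A *channel* is an uncontrolled network of scalar subsystems, called nodes, with an entry "in" and an exit "out". Every node except the entry has an update equation, and no equation involves the state of the exit. Its matrices $G_l$ thus have rows indexed by the non-entry nodes and columns indexed by the non-exit nodes.

For positive node weights $\pi$, let $\pi_{\rm r}$ and $\pi_{\rm c}$ be the diagonal matrices on these two index sets. The *cost gain* and the *covariance gain* of the channel are

$$
\begin{aligned}
J(\gamma)&=\inf\Big\{\pi_{\rm in}/\pi_{\rm out}:\ \pi>0,\ \sum_lG_l^\top\pi_{\rm r}G_l\le\gamma\pi_{\rm c}\Big\},\\
S(\gamma)&=\inf\Big\{\sigma_{\rm out}/\sigma_{\rm in}:\ \sigma>0,\ \sum_l\omega_lG_l\sigma_{\rm c}G_l^\top\le\gamma\sigma_{\rm r}\Big\}.
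\end{aligned}\tag{7}
$$

All gains used below are finite and positive. We need three elementary rules.

1. A single node has both gains equal to $1$. The link $x_{\rm out}^+=gx_{\rm in}$ has both gains equal to $g^2/\gamma$.
2. Connect two channels with separate noises in series, by identifying the first exit with the second entry. Then the gains multiply. Indeed, each inequality in (7) splits into a direct sum of two homogeneous inequalities.
3. Close a channel into a *ring* by identifying its exit with its entry. If $J(\gamma_1)<1$ and $S(\gamma_2)<1$, the ring has a design with rates $(\gamma_1,\gamma_2)$. Indeed, $\pi_{\rm in}$ and $\sigma_{\rm out}$ occur only on the right-hand sides of the inequalities in (7), so they can be raised to $\pi_{\rm out}$ and $\sigma_{\rm in}$.

Series connection and ring closure preserve the type.

### 4.2 Tree channels

The first family shows that the losses $a$ and $b$ of Lemma 1 can accumulate over arbitrarily many steps.

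**Lemma 4.** For every $h\ge1$ there are rational channels $\mathsf U_h$ of type $(p,1)$ and $\mathsf W_h$ of type $(1,q)$ such that, for all $\gamma>0$ and with $\theta=\gamma^{-(h+1)}$,

$$
\begin{aligned}
&J_{\mathsf U_h}(\gamma)\le4a^{-h}\theta, &&\theta\le S_{\mathsf U_h}(\gamma)\le4\theta,\\
&J_{\mathsf W_h}(\gamma)=\theta, &&S_{\mathsf W_h}(\gamma)=b^{-h}\theta .
\end{aligned}
$$

The channel $\mathsf U_h$ copies its entry to many nodes and collects the copies through a tree of noisy links. A diagonal covariance bound must pay for the correlation between the copies, although the noises later remove it. A diagonal cost does not pay for it. The channel $\mathsf W_h$ reverses this construction.

### 4.3 Filter channels

The second family separates the two gains with a single noisy link.

**Lemma 5.** Let $0<\lambda<1$ and $g>0$, and consider the three-node channels

$$
\begin{aligned}
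\mathsf U:&\quad x_m^+=\lambda x_m+gx_{\rm in}w, && x_{\rm out}^+=x_m,\\
\mathsf W:&\quad x_m^+=\lambda x_m+x_{\rm in}, && x_{\rm out}^+=gx_mw .
\end{aligned}
$$

At variance $s$ and for $\gamma>\lambda^2$,

$$
J_{\mathsf U}=\frac{S_{\mathsf W}}\omega=\frac{sg^2}{\gamma(\gamma-\lambda^2)},\qquad 
J_{\mathsf W}=\frac{S_{\mathsf U}}\omega=\frac{sg^2}{\gamma(\sqrt\gamma-\lambda)^2}.
$$

### 4.4 A switching network

We now place two channels in a network whose controller routes the signal. One channel reduces the cost gain and the other reduces the covariance gain. Every closed route must therefore pass through both.

**Lemma 6.** Fix rational channels $\mathsf U,\mathsf W$ of type $(p,q)$, a variance $s\in(0,1]$, and numbers $0<\bar\gamma_i<\gamma_i<1$ for $i=1,2$. Assume that

(a) at unit variance, $J_{\mathsf U}(\bar\gamma_1)J_{\mathsf W}(\bar\gamma_1)<\bar\gamma_1^3/16$ and $S_{\mathsf U}(\bar\gamma_2)S_{\mathsf W}(\bar\gamma_2)<\bar\gamma_2^3/16$;

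(b) at variance $s$, $S_{\mathsf U}(1)\ge1$ and $J_{\mathsf W}(1)\ge1$.

Then the following hold.

(i) Some uncontrolled network of scalar subsystems, of type $(p,q)$, has a design with rates $(\gamma_1,\gamma_2)$ at unit variance but no tied design with rate $1$ at variance $s$.

(ii) For networks of type $(p,q)$, it is NP-hard to distinguish between these cases:

- **(Y)** At unit variance there is a design with rates $(\gamma_1,\gamma_2)$ and $\|K\|\le2$.
- **(N)** At variance $s$ there is no design with rates $(1,1)$, even if $K$ may be any matrix.

The networks in (ii) have subsystems of order at most two and block-diagonal $B_0$. Their neighborhoods have bounded size, and their coefficients come from a fixed finite set.

## 5 Optimality of the tied synthesis

### 5.1 Contraction rate

The main result states that the margin required by Theorem 2 and Proposition 3 cannot be lowered.

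**Theorem 7.** Fix $p,q\ge1$, a rational $\omega\ge1$, and $\gamma_1,\gamma_2\in(0,1)$ with $\mu(\gamma_1,\gamma_2)<1$.

(i) Some network of type $(p,q)$ has a design with rates $(\gamma_1,\gamma_2)$ but no tied design with rate $1$.

(ii) It is NP-hard to distinguish networks of type $(p,q)$ that have a design with rates $(\gamma_1,\gamma_2)$ and $\|K\|\le2$ from those that have no design with rates $(1,1)$. This holds for subsystems of order at most two, bounded neighborhoods and a fixed finite set of coefficients.

A proposed rational design can be checked in polynomial time. So, unless P = NP, no polynomial-time algorithm finds terminal ingredients for every network with a promised margin $\mu<1$. Together with Proposition 3, this places the threshold for synthesis with a given gain bound at

$$
\log_a\frac1{\gamma_1}+\log_b\frac1{\gamma_2}=1 .
$$

**Corollary 8.** Among systems of type $(p,q)$ with $\gamma^\star>0$, the supremum of $\gamma_{\rm tie}/\gamma^\star$ is $\kappa$. For every $\kappa'\in[1,\kappa)$, it is NP-hard to compute a number in $[\gamma^\star,\kappa'\gamma^\star]$.

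*Proof.* Choose $\gamma\in(1/\kappa,1/\kappa')$, so that $\mu(\gamma,\gamma)<1$. Theorem 7(i) gives a system with $\gamma^\star\le\gamma$ and $\gamma_{\rm tie}\ge1$. With Theorem 2 this proves the first claim. Theorem 7(ii) separates $\gamma^\star\le\gamma$ from $\gamma^\star\ge1$, which proves the second. ∎

### 5.2 Noise variance

Since the tie is lossless without noise, one might hope to offset its conservatism by a fixed reduction of the noise variance. This fails for the tie and, unless P = NP, for every polynomial-time method.

**Theorem 9.** For every rational $\omega\ge1$ and every $s\in(0,1)$ there is a $\gamma<1$ with the following properties. All networks here have type $(1,1)$, subsystems of order at most two, and $|\mathcal N_i|\le4$.

(i) Some network has a design with rates $(\gamma,\gamma)$ at unit variance but no tied design with rate $1$ at variance $s$.

(ii) It is NP-hard to distinguish networks that have a design with rates $(\gamma,\gamma)$ at unit variance from those that have no design with rates $(1,1)$ at variance $s$.

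**Remark 2.** For $p=1$, our networks belong to the local model of Mark and Liu, because each noise acts on one subsystem only. For $p=q=1$, distinct noise matrices also occupy distinct block rows and distinct block columns. Replacing all $w_l$ by one shared noise then leaves (3) unchanged. The lower bounds therefore also hold for a single shared noise.

**Remark 3.** The hardness does not come from the sparsity of $K$, since case (N) allows every gain. For $\omega=1$ it comes from the block structure of the certificates. In that case $\mathcal V_K$ is the adjoint of $\mathcal C_K$. If $\mathcal C_K(P)\le\gamma P$, then $\sum_{k\ge0}\tilde\gamma^{-k}\mathcal V_K^k(I)$ is a covariance certificate for any rate $\tilde\gamma>\gamma$, but it need not be block-diagonal.

## 6 Numerical example

Consider the uncontrolled chain of three scalar subsystems

$$
x_1^+=\rho x_2,\qquad x_2^+=\rho(x_1+x_3w_2),\qquad x_3^+=\rho x_2w_3,
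$$

with $\rho>0$. It has type $(1,1)$. For $P=\operatorname{diag}(\pi)$ and $\Sigma=\operatorname{diag}(\sigma)$,

$$
\mathcal C(P)=\rho^2\operatorname{diag}(\pi_2,\ \pi_1+\pi_3,\ \pi_2),\qquad
\mathcal V(\Sigma)=\rho^2\operatorname{diag}(\sigma_2,\ \sigma_1+\omega\sigma_3,\ \omega\sigma_2).
$$

The weights $\pi=(1,\sqrt2,1)$ and $\sigma=(1,\sqrt{1+\omega^2},\omega)$ give the rates $\sqrt2\rho^2$ and $\sqrt{1+\omega^2}\rho^2$. For a tied design with rate $\gamma$, multiplying the two middle inequalities gives

$$
\gamma^2\ge\rho^4(\pi_1+\pi_3)\Big(\frac1{\pi_1}+\frac\omega{\pi_3}\Big)\ge\rho^4(1+\sqrt\omega)^2 .
$$

For $\omega=1$, this chain therefore attains the factor $\kappa=\sqrt2$ exactly.

For $\omega=2$ and $\rho=2/3$, the untied rates are approximately $0.629$ and $0.994$, while every tied rate exceeds $1.07$. Since $\mathcal V(\Sigma)$ is diagonal, the local test of Remark 1 coincides here with the network-wide one. The program in Section 4.3 of Mark and Liu is thus infeasible, although valid terminal ingredients exist. Contrary to the remark that follows that program, its infeasibility does not exclude a stabilizing terminal controller.

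Table 1 lists $\kappa$ for one noise per subsystem. A chain topology has $q\le3$. With $\omega=2$, the tied synthesis therefore succeeds on every chain with $\gamma^\star<0.606$, whatever its length.

| | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q\to\infty$ |
|---|---|---|---|---|---|
| $\omega=1$ | 1.414 | 1.530 | 1.587 | 1.623 | 2 |
| $\omega=2$ | 1.345 | 1.530 | 1.648 | 1.732 | 3 |

*Table 1. The factor $\kappa$ from (5) for $p=1$.*

## 7 Conclusion

For the network-wide terminal inequalities, tying the terminal covariance to the inverse terminal weight costs exactly the factor $\kappa$ in the worst-case contraction rate. Unless P = NP, no polynomial-time synthesis has a smaller factor, and none has a constant-factor guarantee for the noise variance.

Sharpness holds over all networks of a given noise type. The neighborhoods in Theorem 7 grow as the margin approaches one, so a fixed topology may admit a smaller constant. We have not determined such constants.

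## References

Ahmadi, A. A., Chaudhry, A., Narang, I., Tang, Y. (2026). Complexity of output feedback stabilization. arXiv:2609.20636.

Ando, T. (1979). Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra and its Applications* 26, 203–241.

Bhatia, R. (2007). *Positive Definite Matrices*. Princeton University Press.

Blondel, V., Tsitsiklis, J. N. (1997). NP-hardness of some linear control design problems. *SIAM Journal on Control and Optimization* 35, 2118–2127.

Conte, C., Jones, C. N., Morari, M., Zeilinger, M. N. (2016). Distributed synthesis and stability of cooperative distributed model predictive control for linear systems. *Automatica* 69, 117–125.

Farina, M., Scattolini, R. (2016). Model predictive control of linear systems with multiplicative unbounded uncertainty and chance constraints. *Automatica* 70, 258–265.

Fortune, S., Hopcroft, J., Wyllie, J. (1980). The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 111–121.

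Grötschel, M., Lovász, L., Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

Mark, C., Liu, S. (2022). A stochastic MPC scheme for distributed systems with multiplicative uncertainty. *Automatica* 140. arXiv:1908.09337.

Moussa, K., Fiacchini, M. (2025). Covariance propagation and stabilization for tube-based stochastic MPC under parametric and additive uncertainties. arXiv:2502.03944.

Scherer, C., Gahinet, P., Chilali, M. (1997). Multiobjective output-feedback control via LMI optimization. *IEEE Transactions on Automatic Control* 42, 896–911.

Scherer, M., Shalit, O., Shamovich, E. (2026). On the spectral radius of operator tuples. arXiv:2605.09354.

Shalit, O., Shamovich, E. (2025). A spectral radius for matrices over an operator space. *Advances in Mathematics* 479, 110449.

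Velner, Y., Chatterjee, K., Doyen, L., Henzinger, T. A., Rabinovich, A., Raskin, J.-F. (2015). The complexity of multi-mean-payoff and multi-energy games. *Information and Computation* 241, 177–196.

## Appendix A. Proof of Theorem 2

For $X_0,X_1>0$ and $t\in[0,1]$, put

$$
X_t=X_0\#_tX_1=X_0^{1/2}\big(X_0^{-1/2}X_1X_0^{-1/2}\big)^tX_0^{1/2}.
$$

We use three standard facts (Ando, 1979; Bhatia, 2007, Chapters 4 and 6):

- $X_{1/2}$ is the largest symmetric $Z$ with $\begin{bmatrix}X_0&Z\\Z&X_1\end{bmatrix}\ge0$.
- $X_t\#_{1/2}X_{t'}=X_{(t+t')/2}$.
- $X_t^{-1}=X_0^{-1}\#_tX_1^{-1}$.

Let $\mathcal T$ be $\mathcal C_K$ or $\mathcal V_K$, and suppose $\mathcal T(X_i)\le c_iX_i$ with $c_i>0$ for $i=0,1$. Since $\mathcal T$ is a sum of congruences, applying it to each of the four blocks preserves semidefiniteness. Hence

$$
\begin{bmatrix}c_0X_0&\mathcal T(X_{1/2})\\ \mathcal T(X_{1/2})&c_1X_1\end{bmatrix}\ge0 .
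$$

The first fact gives $\mathcal T(X_{1/2})\le\sqrt{c_0c_1}\,X_{1/2}$. Repeated bisection and continuity yield

$$
\mathcal T(X_t)\le c_0^{1-t}c_1^tX_t,\qquad 0\le t\le1. \tag{A.1}
$$

Let $(K,P,\Sigma)$ be the given design. Put $t=\ln a/\ln(ab)$ and $X=P\#_t\Sigma^{-1}$, which is block-diagonal. Lemma 1 and (A.1) give

$$
\mathcal C_K(X)\le\gamma_1^{1-t}(b\gamma_2)^tX,\qquad 
\mathcal V_K(X^{-1})\le(a\gamma_1)^{1-t}\gamma_2^tX^{-1}.
$$

By (5), $b^t=a^{1-t}=\kappa$. By (6), $\gamma_1^{1-t}\gamma_2^t=\kappa^{-\mu}$. Both factors therefore equal $\kappa^{1-\mu}$. For $\gamma_1=\gamma_2=\gamma$ this number is $\kappa\gamma$, so $\gamma_{\rm tie}\le\kappa\gamma^\star$. The inequality $\gamma^\star\le\gamma_{\rm tie}$ holds by definition. ∎

## Appendix B. Proof of Proposition 3

Put $\gamma=\kappa^{1-\mu}$ and fix rationals $\gamma',\gamma''$ with $\gamma<\gamma'<\gamma''<1$. Theorem 2 gives a tied design $(K,P,P^{-1})$ with rate $\gamma$ and $\|K\|\le\beta$.

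*Conditioning.* After a block-diagonal orthogonal change of coordinates and a relabeling, $P=\operatorname{diag}(\xi_i^2)$ with $0<\xi_1\le\dots\le\xi_n$. For $\tau>1$ define

$$
\xi_1'=1,\qquad \xi_{i+1}'/\xi_i'=\min(\tau,\ \xi_{i+1}/\xi_i),\qquad d_i=\xi_i/\xi_i' .
$$

The $d_i$ are nondecreasing. The matrix $P'=\operatorname{diag}((\xi_i')^2)$ is block-diagonal in the original coordinates. Let $H_l=P^{1/2}G_lP^{-1/2}$, and define $H_l'$ in the same way from $P'$.

The matrix $\Phi_{ij}=e^{-|\ln d_i-\ln d_j|}$ is a correlation matrix of an Ornstein–Uhlenbeck process. It is therefore the Gram matrix of unit vectors $\phi_i$. With the isometry $Ve_i=e_i\otimes\phi_i$ we have $\Phi\circ H=V^\top(H\otimes I)V$. Since $VV^\top\le I$, the matrices $\hat H_l=\Phi\circ H_l$ inherit the bounds

$$
\sum_l\hat H_l^\top\hat H_l\le\gamma I,\qquad \sum_l\omega_l\hat H_l\hat H_l^\top\le\gamma I .
$$

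If $d_i\ge d_j$, then $(H_l')_{ij}=(\hat H_l)_{ij}$. If $d_i<d_j$, some ratio between $i$ and $j$ was capped, so $\xi_i'/\xi_j'\le1/\tau$. In that case

$$
|(H_l'-\hat H_l)_{ij}|=\Big(1-\frac{d_i^2}{d_j^2}\Big)\frac{\xi_i'}{\xi_j'}\,|(G_l)_{ij}|\le\frac{|(G_l)_{ij}|}\tau .
$$

Put $g^2=\sum_l\omega_l\|G_l\|_F^2$. Apply the triangle inequality to the block column $(H_l')_l$ and to the block row $(\sqrt{\omega_l}H_l')_l$. It shows that $P'$ gives a tied design with rate $(\sqrt\gamma+g/\tau)^2$. Since $\|K\|\le\beta$, we can compute a $\tau$ of polynomial bit length for which this rate is at most $\gamma'$. After scaling, (4) at rate $\gamma'$ has a solution with $I\le E\le\tau^{2n}I$ and $\|Y\|\le\beta\tau^{2n}$.

*Solving the LMI.* At rate $\gamma''$, this solution satisfies both inequalities in (4) with slack at least $(\gamma''-\gamma')I$. Within distance $1/2$ of it, both sides of (4) have Lipschitz constants at most $2^{\rm poly}$, where poly denotes a polynomial in the input length.

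Consider the structured pairs $(E,Y)$ that satisfy $E\ge I/2$ and (4) at rate $\gamma''$, and that lie in a sufficiently large known ball of radius $2^{\rm poly}$. This convex set contains a ball of radius $2^{-\rm poly}$. Gaussian elimination on the LMI gives an exact polynomial-time separation oracle. Given such an oracle and such outer and inner radii, the ellipsoid method finds a rational point of the set in polynomial time (Grötschel et al., 1988, Chapter 3). The design is $(YE^{-1},E^{-1},E)$. ∎

## Appendix C. Proofs of Lemmas 4 and 5

We use the Schur complement rule: for a diagonal $D>0$ and $c>0$, the inequality $cgg^\top\le D$ holds if and only if $c\sum_jg_j^2/D_{jj}\le1$.

**The channel $\mathsf U_h$.** Take a complete $(p+1)$-ary tree of depth $h$ whose root is the exit, and add an entry node. A leaf $j$, and an internal node $i$ with children $i_0,\dots,i_p$, obey

$$
x_j^+=g_jx_{\rm in},\qquad x_i^+=x_{i_0}+\sum_{r=1}^px_{i_r}w_{i_r},
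$$

where $g_j>0$ and all noises are distinct. The type is $(p,1)$. Let $m_j$ be the number of noisy links between leaf $j$ and the root. Then $\sum_j\omega^{m_j}=a^h$.

Each row of each $G_l$ has at most one nonzero entry, so the cost inequality is diagonal. It reads $\pi_i\le\gamma\pi_{i_r}$ for $0\le r\le p$, and $\sum_jg_j^2\pi_j\le\gamma\pi_{\rm in}$. Hence $J=\theta\sum_jg_j^2$.

The covariance inequality has one non-diagonal block, on the leaves. It is equivalent to

$$
\sigma_{\rm in}\sum_j\frac{g_j^2}{\sigma_j}\le\gamma,\qquad 
\sigma_{i_0}+\omega\sum_{r=1}^p\sigma_{i_r}\le\gamma\sigma_i .
$$

For given leaf weights, the least $\sigma_{\rm out}$ is $\gamma^{-h}\sum_j\omega^{m_j}\sigma_j$. By the Cauchy–Schwarz inequality,

$$
S=\theta\min_{\sigma>0}\Big(\sum_j\frac{g_j^2}{\sigma_j}\Big)\Big(\sum_j\omega^{m_j}\sigma_j\Big)=\theta\Big(\sum_jg_j\omega^{m_j/2}\Big)^2 .
$$

Choose rational $g_j$ between $\omega^{m_j/2}a^{-h}$ and twice this number. Then $J\le4a^{-h}\theta$ and $\theta\le S\le4\theta$.

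**The channel $\mathsf W_h$.** Take a complete $(q+1)$-ary tree of depth $h$ whose root is the entry, and add an exit node. With $j$ running over the leaves, put

$$
x_{i_0}^+=x_i,\qquad x_{i_r}^+=x_iw_{i_r}\quad(1\le r\le q),\qquad x_{\rm out}^+=\sum_jg_jx_j .
$$

The type is $(1,q)$. With $m_j$ as before, $\sum_j\omega^{-m_j}=b^h$.

Now the covariance inequality is diagonal. It reads $\sigma_i\le\gamma\sigma_{i_0}$, $\omega\sigma_i\le\gamma\sigma_{i_r}$ for $r\ge1$, and $\sum_jg_j^2\sigma_j\le\gamma\sigma_{\rm out}$. Hence $S=\theta\sum_jg_j^2\omega^{m_j}$.

The cost inequality reads $\pi_{\rm out}\sum_jg_j^2/\pi_j\le\gamma$ and $\sum_{r=0}^q\pi_{i_r}\le\gamma\pi_i$. The Cauchy–Schwarz inequality gives $J=\theta(\sum_jg_j)^2$. The rational choice $g_j=\omega^{-m_j}b^{-h}$ completes the proof of Lemma 4. ∎

**The filter channels.** For $\mathsf U$, the cost inequality reads $sg^2\pi_m\le\gamma\pi_{\rm in}$ and $\lambda^2\pi_m+\pi_{\rm out}\le\gamma\pi_m$. This gives $J_{\mathsf U}$.

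With $\nu=\omega sg^2\sigma_{\rm in}$, the covariance inequality is

$$
\sigma_m\begin{bmatrix}\lambda\\1\end{bmatrix}\begin{bmatrix}\lambda&1\end{bmatrix}\le\operatorname{diag}(\gamma\sigma_m-\nu,\ \gamma\sigma_{\rm out}).
$$

Put $z=\gamma-\nu/\sigma_m$. The inequality holds if and only if $\lambda^2<z<\gamma$ and

$$
\gamma\sigma_{\rm out}\ge\frac{\nu}{(\gamma-z)(1-\lambda^2/z)} .
$$

The denominator has maximum $(\sqrt\gamma-\lambda)^2$, attained at $z=\lambda\sqrt\gamma$. This gives $S_{\mathsf U}$.

The matrices of $\mathsf W$ are the transposes of those of $\mathsf U$, with entry and exit exchanged. The two computations therefore swap roles, and the factor $\omega$ stays with the covariance gain. This proves Lemma 5. ∎

## Appendix D. Proof of Lemma 6

**Part (i).** Form a ring from $\mathsf U$, $\mathsf W$ and the link $x_{\rm out}^+=2x_{\rm in}$. By (a) and the rules of Section 4.1, it has a design with rates $(\bar\gamma_1,\bar\gamma_2)$.

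Suppose it has a tied design with rate $1$ at variance $s$, so that $\sigma_i=1/\pi_i$ at every node. By (b), $\sigma$ does not decrease across $\mathsf U$. Also $\pi$ does not increase across $\mathsf W$, so $\sigma$ does not decrease there either. Across the link, $\sigma$ grows by a factor of at least $4$. This is impossible on a ring.

**Part (ii): the graph problem.** Given a digraph with distinct vertices $v_1,\dots,v_4$, it is NP-complete to decide whether there are vertex-disjoint paths from $v_1$ to $v_2$ and from $v_3$ to $v_4$ (Fortune et al., 1980). Add new arcs $e_{\mathsf U}=(v_2,v_3)$ and $e_{\mathsf W}=(v_4,v_1)$. The paths exist if and only if some simple cycle contains both new arcs.

Replace each vertex by a binary in-tree and a binary out-tree with a common root. Every passage through the replacement uses the root, so the answer is unchanged. Then keep only the strongly connected component that contains both marked arcs. If there is none, output the system $x^+=2x$, which satisfies (N).

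We may thus assume a strongly connected digraph with $N$ vertices, in which all in-degrees and out-degrees are $1$ or $2$.

**The network.** The arc $e_{\mathsf U}$ carries $N$ copies of $\mathsf U$ in series, and $e_{\mathsf W}$ carries $N$ copies of $\mathsf W$. Every other arc carries the single-node channel. Write $J_e,S_e$ for the gains of the channel on arc $e$, and ${\rm in}(e),{\rm out}(e)$ for its ends.

Each vertex $v$ has a scalar subsystem $x_v$. It also has a subsystem $y_v$ with one coordinate $y_e$ for each arc $e$ leaving $v$. The dynamics are

$$
x_v^+=\sum_{e\text{ enters }v}x_{{\rm out}(e)},\qquad 
y_v^+=\begin{bmatrix}2x_v+u_v\\2x_v-u_v\end{bmatrix},\qquad 
x_{{\rm in}(e)}^+=y_e .
$$

If only one arc leaves $v$, we use $y_v^+=2x_v$ instead. The network has $O(N)$ states, has type $(p,q)$, and has the structure claimed in the lemma.

**A simple cycle through both marked arcs implies (Y).** Let $Z$ be such a cycle. At each vertex of $Z$, select the outgoing arc of $Z$. At every other vertex, select the first arc of a shortest path to $Z$. At vertices with two outgoing arcs, choose $u_v=\pm2x_v$ so that $y_e^+=4x_v$ on the selected arc and $y_e^+=0$ on the other. Then $K\in\mathcal K$ and $\|K\|\le2$.

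The coordinates along $Z$ form a ring. Each arc of $Z$ contributes its channel and three links, and the links have total gain at most $16/\gamma^3$. Since $|Z|\le N$, the cost gain around the ring at $\bar\gamma_1$ is at most

$$
\big(16\,\bar\gamma_1^{-3}J_{\mathsf U}(\bar\gamma_1)J_{\mathsf W}(\bar\gamma_1)\big)^N<1 .
$$

In the same way, the covariance gain at $\bar\gamma_2$ is below one. The ring therefore has diagonal certificates with rates $(\bar\gamma_1,\bar\gamma_2)$.

No coordinate outside the ring reads a coordinate of the ring. The dependencies among the outside coordinates are acyclic: an unselected $y_e$ reads nothing, selected arcs reduce the distance to $Z$, and both nontrivial channels lie on $Z$. In a suitable ordering, all $G_l$ are thus block lower triangular, with scalar zeros and the ring as diagonal blocks.

Scale the $j$th of these blocks by $\varepsilon^j$. This diagonal similarity makes all off-diagonal blocks tend to zero as $\varepsilon\to0$. The limiting system satisfies (3) strictly at the rates $\gamma_i>\bar\gamma_i$, with diagonal certificates. So does the scaled system for small $\varepsilon$. Undoing the scaling proves (Y).

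**The absence of such a cycle implies (N).** Suppose that $(K,P,\Sigma)$ satisfies (3) with rates $(1,1)$ at variance $s$, where $K$ is arbitrary. Write $\pi$ and $\sigma$ for the scalar blocks of $P$ and $\Sigma$.

Let $\eta$ be the block of $G_0$ that maps $x_v$ to $y_v$. It equals $2$, or $(2+k,\,2-k)^\top$ for some real $k$. At every vertex $v$ we can therefore select an arc $e=(v,v')$ with $|\eta_e|\ge2$.

The cost inequality says $\sum_l\|G_lx\|_P^2\le\|x\|_P^2$ for all $x$. Each subsystem contributes a nonnegative term to the left side, so any of these terms may be dropped. We test the inequality with four choices of $x$.

- The unit vector at $x_v$ gives $\pi_v\ge\eta^\top P_{y_v}\eta$.
- The vector $\eta$ placed at $y_v$ gives $\eta^\top P_{y_v}\eta\ge4\pi_{{\rm in}(e)}$.
- Vectors supported on the non-exit nodes of the channel give the cost inequality in (7). Hence $\pi_{{\rm in}(e)}\ge J_e(1)\pi_{{\rm out}(e)}$.
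- The unit vector at ${\rm out}(e)$ gives $\pi_{{\rm out}(e)}\ge\pi_{v'}$.

Together these yield

$$
\pi_v\ge4J_e(1)\,\pi_{v'}. \tag{D.1}
$$

Each block of $\Sigma$ contributes a positive semidefinite term to $\mathcal V_K(\Sigma)$. The diagonal entries of the covariance inequality at $y_e$, ${\rm in}(e)$ and $x_{v'}$ therefore give

$$
(\Sigma_{y_v})_{ee}\ge4\sigma_v,\qquad \sigma_{{\rm in}(e)}\ge(\Sigma_{y_v})_{ee},\qquad \sigma_{v'}\ge\sigma_{{\rm out}(e)} .
$$

Its principal submatrix on the non-entry nodes of the channel is the covariance inequality in (7). Hence $\sigma_{{\rm out}(e)}\ge S_e(1)\sigma_{{\rm in}(e)}$, and

$$
\sigma_{v'}\ge4S_e(1)\,\sigma_v. \tag{D.2}
$$

Every vertex has a selected outgoing arc, so the selected arcs contain a simple cycle $Z$. By assumption, $Z$ misses a marked arc. If it misses $e_{\mathsf U}$, then (b) gives $J_e(1)\ge1$ on all arcs of $Z$. Multiplying (D.1) around $Z$ then gives $1\ge4^{|Z|}$. If it misses $e_{\mathsf W}$, then $S_e(1)\ge1$ on all arcs of $Z$, and (D.2) gives the same contradiction. This proves (N). ∎

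## Appendix E. Proofs of Theorems 7 and 9

**Theorem 7.** Choose $0<\bar\gamma_i<\gamma_i$ such that $\mu_1=\log_a(1/\bar\gamma_1)$ and $\mu_2=\log_b(1/\bar\gamma_2)$ still satisfy $\mu_1+\mu_2<1$. There are then positive integers $r_1,r_2$, with sum $r$, such that $r_1>r\mu_1$ and $r_2>r\mu_2$.

Let $\mathsf U$ consist of $r_1$ copies of $\mathsf U_h$ in series, and let $\mathsf W$ consist of $r_2$ copies of $\mathsf W_h$. Lemma 4 gives condition (b) of Lemma 6 with $s=1$. It also gives

$$
\begin{aligned}
J_{\mathsf U}(\bar\gamma_1)J_{\mathsf W}(\bar\gamma_1)&\le(4/\bar\gamma_1)^r\,a^{h(r\mu_1-r_1)},\\
S_{\mathsf U}(\bar\gamma_2)S_{\mathsf W}(\bar\gamma_2)&\le(4/\bar\gamma_2)^r\,b^{h(r\mu_2-r_2)} .
\end{aligned}
$$

Both right-hand sides tend to zero as $h\to\infty$. Condition (a) therefore holds for some $h$ that depends only on the fixed parameters. Lemma 6 gives both claims. ∎

**Theorem 9.** Choose a positive integer $j$ with $sj^2\ge1$. Use the channels of Lemma 5 with $g=j(1-\lambda)$. At variance $s$ we have $J_{\mathsf W}(1)=sj^2\ge1$ and $S_{\mathsf U}(1)=\omega sj^2\ge1$, which is condition (b).

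At unit variance, both $J_{\mathsf U}(1)J_{\mathsf W}(1)$ and $S_{\mathsf U}(1)S_{\mathsf W}(1)$ are at most

$$
\omega^2j^4\,\frac{1-\lambda}{1+\lambda}.
$$

Choose a rational $\lambda\in(0,1)$ for which this number is below $1/16$. The gains in Lemma 5 are continuous in the rate, so condition (a) holds for some $\bar\gamma_1=\bar\gamma_2\in(\lambda^2,1)$. Apply Lemma 6 with $\gamma_1=\gamma_2=\gamma\in(\bar\gamma_1,1)$.

In the resulting networks, every channel node has at most two other neighbors, and every $x_v$ and $y_v$ has at most three. Hence $|\mathcal N_i|\le4$. ∎
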